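# Global Recovery of Incoherent Tensor Decompositions by Relaxed Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study alternating least squares (ALS) with a step-size $\omega$, which is the hybrid extra-gradient and Newton's method of Zhang and Yang without its prediction step. The data is a tensor of order $d\ge3$ and rank $R$ with incoherent factors, bounded weights and comparable dimensions of size $n$, plus Gaussian noise. We prove that one run with exactly $R$ terms from a random start finds the best rank-$R$ approximation with high probability. For the standard Gaussian start, this holds when $n$ is polynomially large in $R$, the coherence is polynomially small, and $\omega\le1/(\mathrm{poly}(R)\log\log n)$. Linear convergence then sets in after $\omega^{-1}\log n$ sweeps. For fixed $R$, vanishing coherence and a Gaussian start with geometrically scaled columns, it holds as $n\to\infty$ for every fixed $\omega\in(0,2)$ other than $1$, after $O(\log n)$ sweeps. The exception is necessary: for $d\ge5$, ALS itself fails with non-vanishing probability on orthogonal tensors of rank two.

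**Key words:** *alternating least squares, relaxation, random initialization, global optimality, tensor decomposition*

**Mathematics Subject Classification:** *15A69, 65K05, 90C26*

## 1 Introduction

We consider the canonical polyadic approximation of a tensor $\mathscr A\in\mathbb R^{n_1\times\cdots\times n_d}$, $d\ge3$:

$$\min\ F(X_1,\dots,X_d)=\frac12\Big\|\mathscr A-\sum_{s=1}^R\mathscr X_s\Big\|_F^2,\qquad \mathscr X_s=x_{1s}\circ\cdots\circ x_{ds},\tag{1.1}$$

where $x_{is}$ is column $s$ of the factor matrix $X_i$. The standard method is ALS [5, 7] from a random start. It can stall, and it can let several columns follow the same component while another is missed [13].

Zhang and Yang [18] added step-sizes to ALS in their hybrid method HAEN. On random low-rank tensors with noise, they observed fewer swamps and often smaller errors. Their analysis, like that of regularized ALS [17], assumes bounded iterates and concerns convergence to a stationary point. The local theory of ALS [8, 16] and of its relaxation [11] assumes a good start. These results do not say whether a step-size helps the iteration to *find the decomposition*.

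Algebraic methods solve the noiseless problem for linearly independent factors [9]. The global guarantees that we know for iterative methods need restarts, orthogonalization or extra terms.

- Anandkumar, Ge and Janzamin [1] use rank-one updates from many spectral starts.
- Sharan and Valiant [13] treat incoherent symmetric third-order tensors. They orthogonalize the factors at every sweep and periodically re-randomize the columns that have not converged.
- Arvanitakis, Srinivas and Vijayaraghavan [2] prove global convergence of ALS for third-order tensors with $O(R^2)$ terms, without incoherence. In [3] they ask whether fewer terms suffice.
- For gradient methods on orthogonal symmetric targets, Ge et al. [6] use extra terms and re-initialization. Ren et al. [12] use order $R\log R$ terms and $\mathrm{poly}(n)$ steps. Ben Arous, Gerbelot and Piccolo [4] constrain the iterates to be orthogonal.

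In this paper we show that, for incoherent tensors, a step-size alone is enough. The iteration has exactly $R$ terms, is started once, and costs the same per sweep as ALS. Its limit is the global minimizer of (1.1), even when the noise exceeds the signal in Frobenius norm. Theorem 3.2 treats the standard Gaussian start, with a small step-size and a number of sweeps polynomial in $R$ and $\log n$. Theorem 3.3 treats fixed $R$ and every step-size in $(0,2)\setminus\{1\}$, with a rescaled start. To our knowledge, these are the first such guarantees for an ALS-type method at the exact rank without orthogonalization, deflation or restarts. Our polynomial conditions are more restrictive than those of [13], and we do not settle the question in [3], which allows coherent factors.

The mechanism is as follows. A random column is almost orthogonal to the true factors. ALS erases this orthogonal part in one sweep, whereas relaxation multiplies it by $1-\omega$. While it survives, the columns stay nearly orthogonal, and each has to wait before it can align with a component. Once a column has aligned, the least-squares solve hides its component from all the others. Sequential capture in a greedy order, with automatic deflation, is known for gradient methods [4, 6, 12], and we borrow that picture. The new points are that relaxation creates it, and that it persists for steps too large to follow a flow.

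Sect. 2 describes the model and Sect. 3 states the results. Sect. 4 estimates one update. Sect. 5 proves the two theorems, Sect. 6 treats $\omega=1$, and Sect. 7 concludes.

## 2 Preliminary

We write $\|\mathscr T\|$ for the spectral norm of a tensor. The vector $\mathscr T(v_{-i})$ is the contraction of $\mathscr T$ with vectors $v_l$ in all modes $l\ne i$, and $\prod'$ is a product over $l\neq i$.

**Model description.** The data tensor is

$$\mathscr A=\mathscr C+\mathscr N,\qquad \mathscr C=\sum_{j=1}^R\lambda_j\,u_{1j}\circ\cdots\circ u_{dj},\qquad \mathscr N=\sigma\,\mathscr G/\|\mathscr G\|_F,\tag{2.1}$$

where the $u_{ij}$ are unit vectors and $\mathscr G$ has independent standard Gaussian entries. Put

$$n=\min_in_i,\qquad \nu=n^{-1/2},\qquad \mu=\max_{i,\ j\ne k}|\langle u_{ij},u_{ik}\rangle|.$$

Throughout, $K\ge2$ is a number such that

$$R\le K,\qquad n_i\le Kn,\qquad 1/K\le\lambda_j\le K.\tag{2.2}$$

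**Constants.** Unless stated otherwise, $C,c>0$ depend only on $d$ and may change from line to line. Both $x\lesssim y$ and $x=O^*(y)$ mean $|x|\le K^Cy$.

**Orthogonal reference tensor.** Let $e_{i1},\dots,e_{iR}$ be the columns of $U_i(U_i^\top U_i)^{-1/2}$, where $U_i=(u_{i1},\dots,u_{iR})$. Let $P_i$ be the orthogonal projector onto their span. Since $\|e_{ij}-u_{ij}\|\le R\mu$,

$$\mathscr C=\mathscr D+\mathscr E,\qquad \mathscr D=\sum_j\lambda_j\,e_{1j}\circ\cdots\circ e_{dj},\qquad\|\mathscr E\|_F\lesssim\mu .$$

The tensor $\mathscr E$ lies in the tensor product of these spans. We write $w^\perp=w-P_iw$.

## 3 The Method and the Main Results

Let $M$ be the Khatri-Rao product of the factors other than $X_i$, and let $H=M^\top M$. A block update of HAEN is $X_i^+=X_i-\omega\nabla_iF\,(I-\beta H)H^\dagger$. We take $\beta=0$. When $H$ is invertible, as it will be below, this gives

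**Relaxed ALS**

$$\text{For } i=1,\dots,d,\qquad X_i^+=qX_i+\omega A_{(i)}MH^{-1},\qquad q=1-\omega.\tag{3.1}$$

One pass over $i$ is a *sweep*. The *start with ratio $\xi$* takes each $x_{is}$ to be $\xi^s$ times a standard Gaussian vector, independently of each other and of $\mathscr G$. The standard start has $\xi=1$.

**Definition 3.1.** A run *recovers $\mathscr A$ from sweep $k_*$ with rate $\varrho$* if the following holds. The tensor $\mathscr A$ has a unique best approximation $\sum_s\mathscr X_s^*$ of rank at most $R$. After a permutation of the columns, for all $s$ and $k\ge k_*$,

$$\|\mathscr X_s^{(k)}-\mathscr X_s^*\|_F\lesssim\varrho^{\,k-k_*},\qquad\|\mathscr X_s^*-\lambda_su_{1s}\circ\cdots\circ u_{ds}\|_F\lesssim\sigma n^{-(d-1)/2}.$$

**Theorem 3.2** (Standard start)**.** *For every $d\ge3$ there is a constant $C_0$ with the following property. Assume (2.2) and*

$$n\ge K^{2C_0},\qquad\mu\le K^{-C_0},\qquad\sigma\le K^{-C_0}n^{1/4},\qquad0<\omega\le K^{-C_0}/\log\log n.$$

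*With probability at least $1-1/K$, the iteration (3.1) from the standard start recovers $\mathscr A$ from sweep $k_*=\lceil\omega^{-1}\log n\rceil$ with rate $1-\omega/8$. If $\omega$ is replaced by $1$ after sweep $k_*$, the same holds with rate $7/8$.*

**Theorem 3.3** (Every step-size except one)**.** *Fix $d\ge3$, $K$ and $\omega\in(0,2)\setminus\{1\}$. Consider tensors (2.1) satisfying (2.2), with $n\to\infty$, $\mu\to0$ and $\sigma\le n^{1/5}$. With probability tending to one, the iteration (3.1) from the start with ratio $\xi=e^{\sqrt{\log n}}$ recovers $\mathscr A$ from a sweep $k_*=O(\log n)$ with rate $(1+|q|)/2$.*

**Proposition 3.4.** *Fix $d\ge5$ and $\lambda_1,\lambda_2>0$, and let $R=2$, $\mu=\sigma=0$ and $\omega=1$. For any starting ratio,*

$$\liminf_{n\to\infty}\ \mathbb P\big(\|\mathscr A-\mathscr X_1^{(k)}-\mathscr X_2^{(k)}\|_F\ge\lambda_2\ \text{ for all }k\ge1\big)>0.$$

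**Remark 3.5.** The test tensors of [18] have Gaussian factors, $\|\mathscr C\|_F=1$ and constant $\sigma$. For such factors, with high probability, $\mu\le n^{-1/4}$ and $\lambda_j$ is of order $R^{-1/2}$ when $R$ is at most a small power of $n$. Theorem 3.2 therefore applies to this model for $R\le n^c$.

## 4 One-Step Estimates

Number the block updates by $m=1,2,\dots$, so that update $m$ acts on the mode $i\equiv m\pmod d$. If mode $i$ has been updated $k_i$ times, set

$$w_{is}=\frac{x_{is}}{\xi^s\sqrt{n_i}\,q^{k_i}},\qquad v_{is}=\frac{w_{is}}{\|w_{is}\|},\qquad h_{s,m}=\frac{\omega\,q^{-m}}{\xi^{ds}\sqrt{n_1\cdots n_d}},\qquad\eta_{s,m}=\nu^{d-2}h_{s,m}.$$

Initially $w_{is}=g_{is}\sim N(0,I/n_i)$. After update $m$ we have $\mathscr X_s=(\omega/h_{s,m})\,w_{1s}\circ\cdots\circ w_{ds}$.

Let $G_{st}=\prod'\langle v_{ls},v_{lt}\rangle$, and let $y_1,\dots,y_R$ solve the normal equations $\sum_tG_{st}y_t=\mathscr A(v_{-i,s})$. Then (3.1) has the two equivalent forms

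$$\mathscr X_s^+=q\mathscr X_s+\omega\,v_{1s}\circ\cdots\circ y_s\circ\cdots\circ v_{ds},\tag{4.1}$$

$$w_{is}^+=w_{is}+\frac{h_{s,m}f_s}{\prod'\|w_{ls}\|^2},\qquad f_s=y_s\prod{}'\|w_{ls}\|=\mathscr A(w_{-i,s})-\sum_{t\ne s}y_t\prod{}'\langle v_{lt},w_{ls}\rangle.\tag{4.2}$$

Let $W_i$ be the span of all $e_{ij}$ and $g_{is}$, with projector $Q_i$. For $K^C\le B\le1/\nu$, the following event has probability $1-O^*(1/B)$:

$$|\langle g_{is}^\perp,g_{it}^\perp\rangle-\delta_{st}|\le B\nu,\qquad\|\mathscr N\|\lesssim\sigma\nu^{d-1},\qquad\|\mathscr N|_{W_1\times\cdots\times W_d}\|_F\le B\sigma\nu^d.\tag{4.3}$$

The first and third bounds follow from Markov's inequality. The second follows from $\|\mathscr G\|\le C\sqrt{n_1+\dots+n_d}$, which holds with probability at least $1-e^{-n}$ [15]. We also use that $\|\mathscr G\|_F^2\ge n_1\cdots n_d/4$ with probability $1-O(1/n)$.

We work on the event (4.3), and put $\varepsilon=B^2(\mu+\sigma\sqrt\nu)$. Then $\|\mathscr E\|_F+\|\mathscr N\|\le\varepsilon$. Decompose

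$$P_iw_{is}=a_{is}e_{is}+r_{is},\qquad r_{is}\perp e_{is},\qquad c_{is}=\langle v_{is},e_{is}\rangle.$$

A state is *$\gamma$-separated* if $\|r_{is}\|\le\gamma\|w_{is}\|$ for all $i,s$. We always assume

$$\gamma\le K^{-C},\qquad B\nu\le\gamma,\qquad\varepsilon\le\gamma^2,\qquad B^2\sigma\sqrt\nu\sum_m|\eta_{s,m}|\le1\quad\text{for all }s,\tag{4.4}$$

where the sum runs over the updates under consideration.

**Lemma 4.1.** *If all earlier states are $\gamma$-separated, then the present state satisfies*

$$|\langle w_{is}^\perp,w_{it}^\perp\rangle-\delta_{st}|\le2B\nu,\qquad\|Q_i\mathscr N(v_{-i,s})\|\le CB\sigma\nu^{d-1/2}\le\varepsilon\nu^{d-1}.\tag{4.5}$$

*Proof.* We show by induction that $\Delta_{is}=w_{is}^\perp-g_{is}^\perp$ satisfies $\|\Delta_{is}\|\le\sqrt\nu$ and $\|Q_i\Delta_{is}\|\le\nu$. These bounds and (4.3) give the first inequality of (4.5). They also give $\|w_{is}\|\ge1/2$ and $\|(I-Q_i)v_{is}\|\le2\sqrt\nu$. The second inequality then follows by replacing each $v_{ls}$ by $Q_lv_{ls}$.

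In a $\gamma$-separated state satisfying (4.5), we have for $t\ne s$

$$|\langle v_{lt},w_{ls}\rangle|\le\rho_{ls}:=\gamma|a_{ls}|+\|r_{ls}\|+4B\nu.\tag{4.6}$$

Hence $|G_{st}|\le C\gamma^2$, and the absolute row sums of $G^{-1}$ are at most $2$. Only the noise contributes to $y_s^\perp$. One update therefore changes $\Delta_{is}$ by at most $C|h_{s,m}|B\sigma\nu^{d-1}$, and $Q_i\Delta_{is}$ by at most $C|h_{s,m}|B\sigma\nu^{d-1/2}$. Summing over $m$ and using (4.4) closes the induction. □

**Proposition 4.2.** *Consider an update of mode $i$ in a $\gamma$-separated state satisfying (4.5).*

*(a) $y_s=\lambda_s\big(\prod'c_{ls}\big)e_{is}+O^*(\gamma^2)$.*

*(b) $\big\|P_if_s-\lambda_s\big(\prod'a_{ls}\big)e_{is}\big\|\lesssim\prod'\rho_{ls}+\varepsilon\prod'(|a_{ls}|+\rho_{ls})$.*

*(c) Suppose $\|P_lw_{ls}\|\le\Theta\nu\le1$ for all $l$, where $\Theta\ge B$. Then $\|P_if_s\|\lesssim(\Theta\nu)^{d-1}$. Moreover, up to an error $O^*(\gamma(\Theta\nu)^{d-1})$,*

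$$\langle f_s,e_{ij}\rangle=\begin{cases}\lambda_j\prod'\langle w_{ls},e_{lj}\rangle&\text{if } j=s,\text{ or if }|c_{lj}|\le\gamma\text{ for all }l,\\[2pt]0&\text{if } j\ne s\text{ and }\min_\pm\|v_{lj}\pm e_{lj}\|\le4\gamma\text{ for all }l.\end{cases}$$

*Proof.* Since $d-1\ge2$, we have $\mathscr A(v_{-i,s})=\lambda_s(\prod'c_{ls})e_{is}+O^*(\gamma^2)$ and $G=I+O^*(\gamma^2)$. This proves (a).

For (b), use the last expression in (4.2). The components $j\ne s$ of $\mathscr D$ contribute $O^*(\prod'\rho_{ls})$. So does the sum over $t$, by (4.6). The contributions of $\mathscr E$ and $\mathscr N$ are bounded by the second term, by (4.5) and $\nu\|w_{ls}\|\le|a_{ls}|+\rho_{ls}$.

For (c), note that $|\langle v_{lt},w_{ls}\rangle|\le5\Theta\nu$ for $t\ne s$. Inserting (a) in (4.2) gives

$$\langle f_s,e_{ij}\rangle=\lambda_j\prod{}'\langle w_{ls},e_{lj}\rangle-\mathbf 1_{j\ne s}\,\lambda_j\prod{}'c_{lj}\langle v_{lj},w_{ls}\rangle+O^*(\gamma(\Theta\nu)^{d-1}).$$

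This proves the norm bound and the first case. In the second case $1/\|w_{lj}\|\le2\|v_{lj}^\perp\|\le8\gamma$. Thus (4.5) gives $c_{lj}\langle v_{lj},w_{ls}\rangle=\langle e_{lj},w_{ls}\rangle+O(\gamma\Theta\nu)$, and the two products cancel. □

## 5 Convergence Analysis

We first show that it suffices to bring each column near its own component. We then show that this happens in the two settings.

### 5.1 The local phase

Write

$$\mathscr X_s=p_s(e_{1s}+\theta_{1s})\circ\cdots\circ(e_{ds}+\theta_{ds}),\qquad\theta_{is}\perp e_{is},$$

and let $\mathcal B_\gamma=\{\theta:\|\theta\|:=\max\|\theta_{is}\|\le\gamma\}$. Use the vectors $e_{ls}+\theta_{ls}$ as the fixed factors. Write column $s$ of the least-squares solution in mode $i$ as $\ell_{is}(\theta)(e_{is}+\Psi_{is}(\theta))$, with $\Psi_{is}\perp e_{is}$. Then (4.1) becomes

$$p_s^+=qp_s+\omega\ell_{is},\qquad\theta_{is}^+=(1-\tau)\theta_{is}+\tau\Psi_{is},\qquad\tau=\omega\ell_{is}/p_s^+.\tag{5.1}$$

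For $\mathscr A=\mathscr D$, every nonconstant term in the Gram matrix and in the right-hand side of the normal equations is at least quadratic in $\theta$. Since $\|\mathscr A-\mathscr D\|\le\gamma^2$, on $\mathcal B_\gamma$ we get

$$\ell_{is}=\lambda_s+O^*(\gamma^2),\qquad\Psi_{is}=O^*(\gamma^2),\qquad\ell\text{ and }\Psi\text{ are }O^*(\gamma)\text{-Lipschitz}.\tag{5.2}$$

The *deviation* of column $s$ is $\max\{|p_s-\lambda_s|,\max_i\|\theta_{is}\|\}$.

**Lemma 5.1.** *Let $\gamma\le K^{-C}$ and $\varepsilon\le\gamma^2$. Then $\mathscr A$ has a unique best approximation of rank at most $R$. Its terms have parameters $(p^*,\theta^*)$ with $\theta^*\in\mathcal B_\gamma$, and they lie within $O^*(\|\mathscr N\|)$ of the terms of $\mathscr C$.*

*Proof.* Let $\mathscr X=\sum_s\mathscr X_s$ satisfy $\|\mathscr A-\mathscr X\|_F\le\|\mathscr N\|_F$. The tensor $\mathscr X-\mathscr C$ has multilinear ranks at most $2R$, so

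$$\|\mathscr X-\mathscr C\|_F^2\le2\langle\mathscr N,\mathscr X-\mathscr C\rangle\le2(2R)^{d/2}\|\mathscr N\|\,\|\mathscr X-\mathscr C\|_F.$$

Hence $\|\mathscr X-\mathscr D\|_F\lesssim\varepsilon$. Each unfolding of $\mathscr X$ therefore has $R$-th singular value at least $1/(2K)$, and each factor matrix has full column rank.

Choose a unit vector $b_s$ in the range of $X_1$ that is orthogonal to $x_{1t}$ for all $t\ne s$. View the mode-1 contractions $\mathscr X(b_s)$ and $\mathscr D(b_s)$ as matrices with rows indexed by mode 2. The first has rank one and norm at least $1/(2K)$. The second has singular values $\lambda_j|\langle b_s,e_{1j}\rangle|$, so all but one of these are $O^*(\varepsilon)$. Thus, for some $j=j(s)$, the direction of $x_{ls}$ is $\pm e_{lj}+O^*(\varepsilon)$ for all $l\ge2$. Exchanging modes 1 and 2 gives the same for $l=1$, with the same $j$ because mode 3 is shared.

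Suppose $j(s)=j(t)=j$ with $s\ne t$. Take a unit vector $b\in\mathrm{span}(b_s,b_t)$ orthogonal to $e_{1j}$, and let $Y=\mathscr X(b)$. Then $\|Y\|_F\ge1/(2K)$, and

$$Y=\kappa(e+\alpha)(e'+\alpha')^\top+\tilde\kappa(e+\tilde\alpha)(e'+\tilde\alpha')^\top .$$

Here $e=e_{2j}$ and $e'=e_{3j}\otimes\cdots\otimes e_{dj}$. The vectors $\alpha,\tilde\alpha\perp e$ and $\alpha',\tilde\alpha'\perp e'$ are $O^*(\varepsilon)$. Split $Y$ into blocks along $e,e^\perp$ and $e',e'^\perp$. Comparison with $\mathscr D(b)$ shows that $Y_{00},Y_{01},Y_{10}$ are $O^*(\varepsilon)$. Also

$$Y_{11}=Y_{10}\alpha'^\top+\tilde\alpha Y_{01}-Y_{00}\tilde\alpha\alpha'^\top .$$

Hence $Y=O^*(\varepsilon)$, a contradiction.

After a permutation, therefore, $\theta\in\mathcal B_\gamma$. The weights $p_s$ are bounded because the terms are nearly orthogonal, so a minimizer exists. It is optimal in every block, so $\theta^*=\Psi(\theta^*)$ and $p_s^*=\ell_{is}(\theta^*)$ for all $i$. By (5.2), $\Psi$ is a contraction, which gives uniqueness. Removing the noise changes $\Psi$ and $\ell$ by $O^*(\|\mathscr N\|)$, which gives the last assertion. □

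**Lemma 5.2.** *Under the assumptions of Lemma 5.1, a run recovers $\mathscr A$ from the present sweep, and from every later one, in each of the following cases.*

*(a) $0<\omega\le1$, $\theta\in\mathcal B_\gamma$ and $0<p_s\le2\lambda_s$ for all $s$. The rate is $\varrho=1-\omega/8$, and these conditions on $(p,\theta)$ persist.*

*(b) $0<\omega<2$, all deviations are at most $\gamma$, and $\gamma$ is small in terms of $d,K,\omega$. The rate is $\varrho=(1+|q|)/2$.*

*Proof.* In case (a), (5.1) and (5.2) preserve the conditions and give $\tau\in[\omega/4,1]$. In case (b) they give $\tau=\omega+O^*(\gamma)$ and

$$|p_s^+-\lambda_s|,\ \|\theta_{is}^+\|\le|q|\gamma+O^*(\gamma^2)\le\gamma.\tag{5.3}$$

In both cases

$$\|\theta_{is}^+-\theta_{is}^*\|\le(|1-\tau|+\tau K^C\gamma)\|\theta-\theta^*\|\le\varrho\|\theta-\theta^*\|,$$

so each sweep contracts $\|\theta-\theta^*\|$ by $\varrho$. One sweep replaces $|p_s-p_s^*|$ by at most $|q||p_s-p_s^*|+d\omega K^C\gamma\|\theta-\theta^*\|$. Since $d\omega K^C\gamma\le\varrho-|q|$, the weights converge at the same rate. □

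### 5.2 The standard start

Let $\Phi(z)_i=\prod'z_l$ for $z\in\mathbb R^d$. Put $z_{sj}=(\langle w_{is},e_{ij}\rangle/\nu)_{i=1}^d$. Let $\zeta_{sj}$ solve $\dot\zeta=\lambda_j\Phi(\zeta)$, starting from the initial value of $z_{sj}$. These initial values are independent Gaussian vectors with independent coordinates of variance in $[1/K,1]$.

**Lemma 5.3.** *If $B$ is a sufficiently large power of $K$, the following holds with probability at least $1-1/(2K)$. The $\zeta_{sj}$ blow up at times $L_{sj}\in[1/B,B]$, any two of which differ by at least $1/B$. For each $\zeta=\zeta_{sj}$, with $L=L_{sj}$, and each $Z\ge B$:*

*(i) $\|\zeta(t)\|_\infty\le3KB$ for $t\le L-1/(2B)$;*

*(ii) there is $T\in[L-K/Z,L)$ such that $\|\zeta\|_\infty\le3Z$ on $[0,T]$, and the coordinates of $\zeta(T)$ have modulus at least $2Z$ and positive product;*

*(iii) $\int_0^T\lambda_j\|\Phi'(\zeta)\|\,dt\le C\log Z$.*

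*Proof.* Let $B_0$ be a large power of $K$. Outside an event of probability $1/(4K)$, all initial coordinates have modulus at most $B_0$, and within each $\zeta$ their squares differ by at least $1/B_0$.

The differences $\zeta_l^2-\zeta_i^2$ are conserved. Let $\zeta_1$ have the smallest modulus, and put $b_l=\zeta_l^2-\zeta_1^2\in[1/B_0,B_0^2]$ for $l>1$. The other coordinates keep their signs, and $u=\zeta_1\prod_{l>1}\mathrm{sgn}\,\zeta_l$ satisfies

$$\dot u=\lambda_j\prod_{l>1}\sqrt{u^2+b_l}.$$

Integration gives $B_0^{-C}\le L\le B_0^C$, and $L-t\le Ku^{2-d}$ when $u>0$. This proves (i). It also proves (ii), with $T$ defined by $u(T)=2Z$. Every entry of $\lambda_j\Phi'(\zeta)$ is at most $\dot u/\sqrt{u^2+1/B_0}$ in modulus, which gives (iii).

The time $L$ is homogeneous of degree $2-d$ in $\zeta(0)$. A standard Gaussian vector has independent length and direction, and the logarithm of its length has bounded density. So $\log L$ has density at most $C$. A union bound over pairs gives the separation. □

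The next lemma describes how a column aligns once it has selected a component. Put $\phi(a)=\min(a,1/a)$.

**Lemma 5.4.** *Let $a_1,\dots,a_d\in[b,1/2]$, where $b>0$, be updated cyclically for $N$ sweeps, with*

$$c\,h\prod{}'\phi(a_l)\le a_i^+-a_i\le C\,h\prod{}'\phi(a_l).$$

*There is $C'=C'(d,c,C)$ with the following property. If $\gamma\le1/2$,*

$$N\ge C'\big(h^{-1}b^{2-d}+\log\log(h+3)\big)\quad\text{and}\quad\min(N,hN)\ge\gamma^{-C'},$$

*then at the end all $a_i\ge1/\gamma$.*

*Proof.* While all $a_l\le1$, the number $x=(ch)^{1/(d-2)}\min_la_l$ satisfies $x^+\ge x+x^{d-1}$ over each sweep. It reaches $2$ within $C(h^{-1}b^{2-d}+1)$ sweeps and is then at least squared in each sweep. So some $a_i$ exceeds $1$ within $N/4$ sweeps. We count sweeps $j$ from this moment.

Put $\pi_-=\prod_l\min(1,a_l)$ and $\pi_+=\prod_l\max(1,a_l)$. Both are nondecreasing. At the moment just described, $a_i$ has gained at least $1/2$ and at most $ChN\pi_-$. Hence $h\pi_-\ge c/N$ from then on. Each update raises $\pi_+$ by at most $Ch$ times the new value of $\pi_-$. In sweep $j\ge1$, therefore,

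$$a_i^+-a_i\ge\frac{c\,h\pi_-}{\pi_+\phi(a_i)}\ge\frac{c}{\phi(a_i)\,\big((h\pi_-)^{-1}+j\big)}.\tag{5.4}$$

Let $b_*\le1$ be a power of $\gamma$, chosen below. By (5.4), an update with $a_i\le1$ raises $a_i^2$ by at least $c/N$. After $j_0=\lceil CNb_*^2\rceil$ sweeps, all $a_i\ge b_*$. If $hN\ge b_*^{-d-2}$, then $(h\pi_-)^{-1}\le j_0$ from that time on.

Since $1/\phi(a)\ge(1+a)/2$, each sweep $j>j_0$ multiplies $1+a_i$ by at least $1+c/j$. So all $a_i\ge1/\gamma$ by sweep $\gamma^{-C}j_0$. Choose $b_*$ and then $C'$ so that this number is at most $N/2$ and $hN\ge b_*^{-d-2}$. □

*Proof of Theorem 3.2.* Fix a power $B$ of $K$ for which (4.3) and the conclusion of Lemma 5.3 hold together with probability at least $1-1/K$. Put $D=10K^2B$. Choose $Z$ as a large power of $D$, then $1/\gamma$ as a large power of $Z$, and finally $C_0$ large. Exponents $C$ below do not depend on these last three choices.

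**The order of capture.** Select the pair $(s,j)$ with the smallest $L_{sj}$, delete its row and column, and repeat. Relabel so that the selected pairs are $(1,1),\dots,(R,R)$ in this order. Write $L_s=L_{ss}$. Then

$$L_{s+1}\ge L_s+1/B,\qquad L_{sj}\ge L_{\min(s,j)}+1/B\quad(s\ne j).\tag{5.5}$$

Let $T_s$ be the time in Lemma 5.3(ii) for $\zeta_{ss}$. By changing the signs of an even number of $e_{1s},\dots,e_{ds}$, we may assume $\zeta_{ss}(T_s)>0$.

Here $h_{s,m}=h_m$ does not depend on $s$. For sweep $k\ge0$, put $\eta_k=\nu^{d-2}h_{dk+1}$ and $t_k=\eta_0+\dots+\eta_{k-1}$. Then $\eta_k=\eta_0+(q^{-d}-1)t_k$. As long as $t_k\le2B$, this gives

$$\omega t_k\le\eta_k\le C\omega B\le\gamma,$$

and (4.4) holds.

Let $k_s$ be the last $k$ with $t_k\le T_s$, and let $N=\lceil1/(\omega\sqrt Z)\rceil$. The $N$ sweeps starting at $k_s$ form *window $s$*. Its times lie within $Z^{-1/3}$ of $L_s$, so the windows are disjoint.

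We prove the following by induction on the block updates, up to the end of window $R$.

- **(I1)** Before window $s$, we have $\|z_{sj}\|_\infty\le5KB$ for $j\ne s$, and $\|z_{ss}\|_\infty\le4Z$. During earlier windows, also $\|z_{ss}\|_\infty\le5KB$.
- **(I2)** From the start of window $s$, we have $a_{is}\ge Z\nu$ and $\|r_{is}\|\le\gamma a_{is}+D\nu$ for all $i$.
- **(I3)** From the end of window $s$, we have $a_{is}\ge1/\gamma$ for all $i$.

These properties make the state $2\gamma$-separated, so Sect. 4 applies with $2\gamma$ in place of $\gamma$. A column before its window has $|c_{ls}|\le\gamma$. A column after its window has $\|v_{ls}-e_{ls}\|\le\|\theta_{ls}\|\le4\gamma$.

**Proof of (I1).** We apply Proposition 4.2(c) with $\Theta=5Z$. One update changes $z_{sj}$ by at most $\gamma Z^C$, so it suffices to prove the bounds, with a margin, at the ends of sweeps. For $k<k_{\min(s,j)}$,

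$$z_{sj}^{k+1}=z_{sj}^k+\eta_k\big(\lambda_j\Phi(z_{sj}^k)+O(\gamma Z^C)\big).$$

The error includes the variation of $h_m$ and $z_{sj}$ within the sweep, and the factor $\prod'\|w_{ls}\|^{-2}$. The values $\zeta_{sj}(t_k)$ satisfy the same relation.

While the difference of the two sequences is at most $\sqrt\gamma$, one sweep multiplies it by at most

$$\exp\int_{t_k}^{t_{k+1}}\big(\lambda_j\|\Phi'(\zeta_{sj})\|+\sqrt\gamma Z^C\big)\,dt$$

and adds at most $\eta_k\gamma Z^C$. By Lemma 5.3(iii), the difference stays below $\gamma Z^C\le\sqrt\gamma$. With (5.5) and Lemma 5.3(i), (ii), this proves (I1) for $j\ge s$. It also shows that $z_{ss}\in[Z,4Z]^d$ at sweep $k_s$.

For $j<s$, the same argument gives $\|z_{sj}\|_\infty\le4KB$ up to window $j$. During that window we may take $\Theta=D$, so $z_{sj}$ changes by $O^*(D^{d-1}Z^{-1/3})$. Afterwards the second case of Proposition 4.2(c) applies, and the total further change is $O^*(B\gamma Z^{d-1})$. Both changes are less than $1$, which proves (I1).

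**Proof of (I2).** At sweep $k_s$ we have $\|r_{is}\|\le D\nu/2$. Put $\Lambda=h_m\lambda_s\prod'(a_{ls}/\|w_{ls}\|^2)$. Since $d-1\ge2$ and $D\nu/a_{ls}\le D/Z$,

$$\prod{}'(\gamma+D\nu/a_{ls})\le C\gamma D/Z+\prod{}'(D\nu/a_{ls}).$$

Proposition 4.2(b) therefore gives

$$P_iw_{is}^+=P_iw_{is}+\Lambda(e_{is}+\delta),\qquad\|\delta\|\le\gamma/4+K^C\prod{}'(D\nu/a_{ls})\le1/2.$$

So $a_{is}$ increases by an amount in $[\Lambda/2,3\Lambda/2]$.

After window $s$, (I3) gives $\|\delta\|\le\gamma/2$. Then $\|r_{is}\|$ increases by at most $\gamma$ times the increase of $a_{is}$. During window $s$ there is an additional increase $O^*(h_m(D\nu)^{d-1})$ per update. These additions sum to $O^*(D^{d-1}Z^{-1/3}\nu)\le\nu$, which proves (I2).

**Proof of (I3).** In window $s$, the number $h_m$ changes by a factor at most $2$, and $\|w_{ls}\|$ is within a factor $2$ of $\max(1,a_{ls})$. So the $a_{is}$ satisfy the recursion of Lemma 5.4, with constants depending only on $d$. Here $b=Z\nu$, and $h=\lambda_sh_{dk_s+1}$ satisfies

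$$\omega\nu^{2-d}/(2KB)\le h\le n^d.$$

Consequently

$$Nhb^{d-2}\ge\frac{\sqrt Z}{2KB},\qquad N\ge\frac{K^{C_0}\log\log n}{\sqrt Z},\qquad hN\ge\frac{\sqrt n}{2KB\sqrt Z}.$$

The lemma applies and gives (I3) at the end of the window. It persists because the $a_{is}$ increase.

**Conclusion.** At the end of window $R$ we have $\theta\in\mathcal B_{4\gamma}$ and $p_s>0$. By (4.1) and Proposition 4.2(a),

$$p_s\le\|\mathscr X_s\|_F\le q^m\|\mathscr X_s^{(0)}\|_F+\tfrac32\lambda_s\le2\lambda_s,$$

because $q^m\|\mathscr X_s^{(0)}\|_F\le C\omega/h_m\le CB\nu$. Finally,

$$2B\ge t_k\ge\frac{e^{\omega dk}-1}{2dK^{d/2}n^{d-1}}$$

shows that this happens at a sweep $k\le\omega^{-1}\log n$. Lemma 5.2(a) completes the proof, including the switch to $\omega=1$. □

### 5.3 Arbitrary step-sizes

For fixed $\omega$ there is no limiting differential equation, and for $\omega>1$ the numbers $h_{s,m}$ alternate in sign. The flow is replaced by the recursion

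$$u_m=u_{m-d}+\Delta_m,\qquad\Delta_m=\eta\,q^{-m}u_{m-1}\cdots u_{m-d+1}.\tag{5.6}$$

For $d=3$ and $q=-1$, this is the Fibonacci trace map up to signs and scale. The escape criterion below is modelled on the one for that map [14], and $V_m$ becomes its classical invariant.

**Lemma 5.5.** *Let $\eta\ne0$ and $0<|q|<1$, and let $(u_{1-d},\dots,u_0)$ have a bounded density. Then almost surely $|u_m/u_{m-1}|\to\infty$. If $(u_m')$ is an independent sequence of the same kind, with parameters $\eta'$ and $q$, then almost surely $|u_m/u_m'|$ tends to $0$ or to $\infty$.*

*Proof.* Each step preserves volume. So every block of $d$ consecutive terms has the same density bound, and almost surely no term vanishes. We use the identity

$$q\Delta_{m+1}u_{m-d+1}=\Delta_mu_m.\tag{5.7}$$

Put $\Gamma_m=|\Delta_m|/\max_{1\le l\le d}|u_{m-l}|$. If $\Gamma_m\ge2$, then $|u_m|$ is the new maximum, and (5.7) gives $\Gamma_{m+1}\ge\Gamma_m/|q|$. For the first claim, it thus suffices to show that almost surely some $\Gamma_m\ge2$.

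Put $S_m=\sum_{l=1}^du_{m-l}^2$ and $V_m=S_m-\frac{2q}{1-q}\Delta_mu_{m-d}$. By (5.7),

$$V_{m+1}=V_m-\frac{1+q}{1-q}\,\Delta_m^2.$$

If all $V_m\ge0$, then $\Delta_m$ is bounded, and hence so is $S_m$. Moreover $u_{m-1}\cdots u_{m-d+1}=O(|q|^m)$. For any fixed bounds, these conditions describe sets whose volume tends to zero. So this case has probability zero.

Otherwise $V_m\le-v<0$ for all large $m$. Suppose that all $\Gamma_m<2$. With constants depending also on $q$, we get for large $m$

$$v+S_m\le C|\Delta_m||u_{m-d}|\le C\sqrt{S_m}\,|u_{m-d}|.$$

It follows that $S_m\le Cu_{m-d}^2$ and $v\le-V_m\le Cu_{m-d}^2$. Thus $|u_m|$ is bounded below, and $\Delta_m^2\le-CV_{m+1}\le Cu_{m-d+1}^2$. This contradicts the definition of $\Delta_m$, since $|q|^{-m}\to\infty$.

For the second claim, put $\delta_m=\log|u_m/u_m'|$. Since $u_m/\Delta_m\to1$, the sequence $\delta_m-\delta_{m-1}-\dots-\delta_{m-d+1}$ is bounded. The polynomial $x^{d-1}-x^{d-2}-\dots-1$ has one simple root $\varphi>1$, and its other roots lie in the open unit disc [10]. Hence $\delta_m=\kappa\varphi^m+O(1)$ for some $\kappa$. It remains to show that $\delta_m$ is almost surely unbounded.

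Fix $u'$ and an index $m_0$. On each ray $t\mapsto t(u_{m_0-d},\dots,u_{m_0-1})$, $t>0$, the points with $\Gamma_{m_0}\ge11$ form a half-line. On it, $\chi_m=t\,\partial_t\log|u_m|$ starts with $d$ ones and satisfies

$$\chi_m=\frac{u_{m-d}}{u_m}\chi_{m-d}+\Big(1-\frac{u_{m-d}}{u_m}\Big)\sum_{l=1}^{d-1}\chi_{m-l},\qquad\Big|\frac{u_{m-d}}{u_m}\Big|\le\frac1{10}.$$

Induction gives $\chi_m\ge\frac34\sum_{l=1}^{d-1}\chi_{m-l}>0$, so $\chi_m\to\infty$ uniformly on the half-line. At most one point of the half-line can therefore have bounded $\delta_m$. Fubini's theorem and a union over $m_0$ finish the proof. □

*Proof of Theorem 3.3.* Constants may now depend on $d,K,\omega$. It suffices to work on the event (4.3) with $B$ fixed, and to let $B\to\infty$ afterwards. Then $\varepsilon\to0$.

Let $m_s$ be the first $m$ with $|\eta_{s,m}|\ge1$. Then $m_R=O(\log n)$, and $m_{s+1}-m_s$ is of order $\sqrt{\log n}$. Up to update $m_R+O(\log\log n)$, all sums $\sum_m|\eta_{s,m}|$ are $n^{o(1)}$. So (4.4) holds for every small fixed $\gamma$, and for $\gamma\to0$ slowly enough. By passing to subsequences, we may assume that $R$ and the residues of $m_s$ modulo $d$ are constant, and that $\lambda_j$, $n_i/n$ and $\eta_{s,m_s}$ converge.

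We use two consequences of Proposition 4.2, valid in $\gamma$-separated states with $\gamma$ small.

- A column with deviation at most $\gamma$ keeps this property. Indeed, part (a) gives the first two estimates of (5.2) for that column, and (5.3) follows.
- Up to update $m_r+O(\log\log n)$, the coordinates $z_{sj}$ of every column $s>r$ change by $o(1)$. This follows from part (c), since $\sum_m|\eta_{s,m}|=o(1)$ over this range.

We prove the following by induction on $r$, relabelling the components as they are selected.

> For each fixed $\gamma>0$, with probability tending to one, there is an update $m\le m_r+O(\log\log n)$ after which columns $1,\dots,r$ have deviation at most $\gamma$, all states until then being $\gamma$-separated.

For $r=R$, the theorem follows from Lemma 5.2(b). Assume the statement for $r-1$. By a diagonal argument it also holds with some $\gamma_n\to0$.

**Step 1: selection.** Let $u_m$ be the coordinate of $z_{rj}$ produced by update $m$. While the coordinates of column $r$ are bounded, the state remains $\gamma_n$-separated. For $j\ge r$, Proposition 4.2(c) gives

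$$u_m=u_{m-d}+\eta_{r,m}\big(\lambda_ju_{m-1}\cdots u_{m-d+1}+o(1)\big).$$

For $j<r$ the product is absent. The updates before the end of stage $r-1$ contribute only $o(1)$.

For fixed $T$, the sum of $|\eta_{r,m}|$ up to $m_r+T$ is bounded. Shift the index by $m_r$ and couple the initial Gaussian coordinates for different $n$. By Gronwall's inequality, the coordinates with $j\ge r$ converge in probability, up to time $T$, to the solutions of (5.6) with these Gaussian limits at $m=-\infty$. The coordinates with $j<r$ stay bounded.

Define these limiting solutions for all $R$ components. They are independent. They have bounded densities, being limits of volume-preserving images of Gaussian vectors. Lemma 5.5 applies to all pairs, so among the remaining components one eventually dominates all others. Label it $r$.

Write $a_m$ for the value of $a_{ir}$ produced by update $m$. Let $\psi_m=a_m/\|w_{ir}\|^2$ be computed from the same vector, and put

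$$\Lambda_m=h_{r,m}\lambda_r\psi_{m-1}\cdots\psi_{m-d+1}.$$

Call update $m$ *dominant* if $|\Lambda_m|\ge4|a_{m-d}|$. Fix a small $\delta>0$ and a large $\Gamma$. If $T$ is large, then with probability as close to one as we wish, update $m_r+T$ is dominant, the last $d$ values $|a_m|$ increase by factors at least $\Gamma$, and

$$\|r_{lr}\|+4B\nu\le\delta|a_{lr}|\qquad\text{for all }l.\tag{5.8}$$

**Step 2: growth.** Under (5.8) the state is $\delta$-separated. Proposition 4.2(b) gives

$$P_iw_{ir}^+=P_iw_{ir}+\Lambda_m(e_{ir}+O(\delta^2)).$$

A dominant update therefore preserves (5.8) and gives $|a_m|\asymp|\Lambda_m|$. We have $\Lambda_{m+1}=\Lambda_m\psi_m/(q\psi_{m-d+1})$. So if update $m$ is dominant and $|a_{m-d+1}|\le1$, then

$$|\Lambda_{m+1}|\asymp\min(1,a_m^2)/|a_{m-d+1}|.\tag{5.9}$$

While $|a_m|\le1$, it follows that the next update is dominant and

$$|a_{m+1}/a_m|\ge c\,|a_m/a_{m-1}|\,|a_{m-1}/a_{m-2}|.$$

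The ratios grow doubly exponentially. After $O(\log\log n)$ updates, there is a first index $m_*$ with $|a_{m_*}|>1$.

The next $d-2$ updates overwrite values of modulus at most $1/\Gamma$. By (5.9), they are dominant and produce values of modulus greater than $1$. Just before update $m_*+d-1$, therefore, the mode to be updated has $|c_{ir}|\le3/4$, and all other modes have $|c_{lr}|\ge1/2$.

**Step 3: alignment.** Put $\mathscr T=\lambda_re_{1r}\circ\cdots\circ e_{dr}$ and $J=\|\mathscr T-\mathscr X_r\|_F^2$. Let $\mathscr Y$ be the orthogonal projection of $\mathscr T$ onto $v_{1r}\circ\cdots\circ\mathbb R^{n_i}\circ\cdots\circ v_{dr}$. In a $\delta'$-separated state with $\mathscr X_r$ bounded, (4.1) and Proposition 4.2(a) give

$$\mathscr X_r^+=q\mathscr X_r+\omega\mathscr Y+O(\delta'^2),\qquad J^+=J-(1-q^2)\|\mathscr X_r-\mathscr Y\|_F^2+O(\delta'^2).\tag{5.10}$$

Before update $m_*$ we have $\mathscr X_r=o(1)$, because $|h_{r,m}|\ge\nu^{2-d}$ and all $\|w_{lr}\|\le2$. At update $m_*+d-1$, the bounds on the cosines give $\|\mathscr X_r-\mathscr Y\|_F\ge c$. After it, $J\le\lambda_r^2-c_1$, with $c_1>0$ independent of small $\delta$.

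While $J\le\lambda_r^2-c_1/2$, the norm of $\mathscr X_r$ is bounded above and below. By (5.10), each update then multiplies the separation parameter by at most a constant. Fix $N$ and take $\delta$ small in terms of $N$. For the next $N$ sweeps, the state is $C^N\delta$-separated and $J\le\lambda_r^2-c_1/2$.

Since $J\ge0$, in one of these sweeps every update has

$$\|\mathscr X_r-\mathscr Y\|_F^2\le C/N+C^N\delta^2.$$

Each such update brings its direction close to $\pm e_{ir}$, and at the end of the sweep $\mathscr X_r$ is close to $\mathscr T$. Choosing $N$ large and then $\delta$ small makes all deviations of columns $1,\dots,r$, and the separation parameter, at most $\gamma$. This completes the induction. □

## 6 The Unit Step-Size

*Proof of Proposition 3.4.* The terms produced by ALS do not depend on the scaling of the starting columns, so we may take $\xi=1$. After update $m$, write the two updated columns as multiples of $e_{i1}+\kappa_mx_me_{i2}$ and $e_{i1}+x_me_{i2}$. Put $\chi_m=|x_m/x_{m-1}|$. Constants may depend on $d,\lambda_1,\lambda_2$.

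Let $m\ge d$. Suppose that the preceding $d-1$ values $\kappa_l$ lie in $[1/4,3/4]$, and that the corresponding $|x_l|$ decrease. Put

$$x=x_{m-d+1},\qquad\kappa=\kappa_{m-d+1},\qquad\delta=|x|+\chi_{m-d+2},$$

and suppose that $\delta$ is small. Let $\pi$ and $\Pi$ be the products of the preceding $d-1$ values $x_l$ and $\kappa_l$, respectively. The Gram matrix is

$$H=\begin{pmatrix}1&1\\1&1\end{pmatrix}+x^2\begin{pmatrix}\kappa^2&\kappa\\\kappa&1\end{pmatrix}+O(x^2\delta).$$

The two rows of the least-squares solution are

$$\lambda_1(1,1)H^{-1}=\frac{\lambda_1}{1-\kappa}\big((1,-\kappa)+O(\delta)\big),$$

$$\lambda_2\pi(\Pi,1)H^{-1}=\frac{\lambda_2\pi(\Pi-1)}{x^2(1-\kappa)^2}\big((1,-1)+O(\delta)\big).$$

Hence $\kappa_m=\kappa+O(\delta)$ and $|x_m|\asymp|\pi|/x^2$. Since $d\ge5$,

$$\chi_m\le C|x_{m-2}|\chi_{m-d+2}\le\chi_{m-d+2}/2.$$

Now suppose that $\kappa_1,\dots,\kappa_{d-1}\in(1/3,2/3)$ and $|x_1|,\chi_2,\dots,\chi_{d-1}\in(0,\delta_0)$, with $\delta_0$ small. The numbers $\delta$ then sum to $O(\delta_0)$, so the assumptions above hold for all $m$. The coefficient of $e_{12}\circ\cdots\circ e_{d2}$ in the fitted tensor is $O(\pi^2/x^2)$, which tends to zero. The error is nonincreasing, so it is always at least $\lambda_2$.

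It remains to bound the probability of this open starting condition. During the first $d-1$ updates, the columns of $X_d$ are still random, so the normalized Gram matrix tends to $I$ as $n\to\infty$. For each column, the slopes produced by these updates converge in law to

$$s_1=(\lambda_2/\lambda_1)\,\zeta_2\cdots\zeta_d,\qquad s_m=s_{m-1}^2/\zeta_m\quad(2\le m\le d-1).$$

Here the $\zeta_l$ are standard Cauchy variables, independent across modes and columns. This map is a homeomorphism of $(\mathbb R\setminus\{0\})^{d-1}$. The open condition therefore has positive limiting probability. □

## 7 Concluding Remarks

For incoherent tensors of large dimension, relaxed ALS finds the global minimizer from one random start with the exact number of terms. We proved this for small step-sizes with the standard start and polynomially growing rank. We also proved it for every step-size in $(0,2)\setminus\{1\}$ with a rescaled start and fixed rank.

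Several cases remain open. We have not treated a step-size of order one with the standard start, or a positive prediction step $\beta$. The parameter choice in the experiments of [18] is therefore not covered. The exponent $C_0$ has not been optimized. Finally, incoherence is used in every mode, and the results say nothing about swamps caused by collinear true factors.

## References

[1] A. Anandkumar, R. Ge and M. Janzamin, Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates, arXiv:1402.5180.

[2] D. Arvanitakis, V. Srinivas and A. Vijayaraghavan, Guarantees for alternating least squares in overparameterized tensor decompositions, in: *NeurIPS*, 2025.

[3] D. Arvanitakis, V. Srinivas and A. Vijayaraghavan, Open problem: How much overparametrization is needed for ALS in tensor decomposition?, in: *COLT*, PMLR 336, 2026, pp. 7105–7110.

[4] G. Ben Arous, C. Gerbelot and V. Piccolo, Stochastic gradient descent in high dimensions for multi-spiked tensor PCA, preprint, 2024.

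[5] J.D. Carroll and J.J. Chang, Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart-Young" decomposition, *Psychometrika* 35 (1970) 283–319.

[6] R. Ge, Y. Ren, X. Wang and M. Zhou, Understanding deflation process in over-parametrized tensor decomposition, arXiv:2106.06573.

[7] R.A. Harshman, Foundations of the PARAFAC procedure, *UCLA Working Papers in Phonetics* 16 (1970) 1–84.

[8] N. Hu, M.A. Iwen, D. Needell and R. Wang, Convergence of the alternating least squares algorithm for CP tensor decompositions, arXiv:2505.14037.

[9] S.E. Leurgans, R.T. Ross and R.B. Abel, A decomposition for three-way arrays, *SIAM J. Matrix Anal. Appl.* 14 (1993) 1064–1083.

[10] E.P. Miles, Jr., Generalized Fibonacci numbers and associated matrices, *Amer. Math. Monthly* 67 (1960) 745–752.

[11] I.V. Oseledets, M.V. Rakhuba and A. Uschmajew, Local convergence of alternating low-rank optimization methods with overrelaxation, arXiv:2111.14758.

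[12] Y. Ren, E. Nichani, D. Wu and J.D. Lee, Emergence and scaling laws in SGD learning of shallow neural networks, arXiv:2504.19983.

[13] V. Sharan and G. Valiant, Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use, arXiv:1703.01804.

[14] A. Sütő, The spectrum of a quasiperiodic Schrödinger operator, *Comm. Math. Phys.* 111 (1987) 409–415.

[15] R. Tomioka and T. Suzuki, Spectral norm of random tensors, arXiv:1407.1870.

[16] A. Uschmajew, Local convergence of the alternating least squares algorithm for canonical tensor approximation, *SIAM J. Matrix Anal. Appl.* 33 (2012) 639–652.

[17] X. Wang, C. Navasca and S. Kindermann, On accelerating the regularized alternating least-squares algorithm for tensors, *Electron. Trans. Numer. Anal.* 48 (2018) 1–14.

[18] J. Zhang and Y. Yang, Hybrid alternating extra-gradient and Newton's method for tensor decomposition, *Pac. J. Optim.* 18 (2022) 469–495.
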